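# Hardness of covering a semi-uncrossable set family twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nutov showed that the primal-dual algorithm of Williamson, Goemans, Mihail, and Vazirani covers a semi-uncrossable set family at cost at most twice the value of the cut LP. If edges may be repeated, then $k$ copies of its output give ratio $2$ for covering every member of the family $k$ times. We prove that for every fixed even $k$ this is best possible: ratio $2-\epsilon$ is NP-hard, even on trees with unit costs. For fixed odd $k\ge 3$ our lower bound is $2k/(k+1)-\epsilon$.

If edges may not be repeated, then the case $k=2$ is already at least as hard as Group Steiner Tree. Thus, unless P = NP, Jain's 2-approximation does not extend, with any constant ratio, to a class of set functions that contains the doubled indicators of semi-uncrossable families. For the natural such class, the problem without repetitions is at least as hard as Directed Steiner Forest. We also give a semi-uncrossable family on seven nodes whose cut LP has an extreme point with all entries $1/3$.

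**Keywords:** semi-uncrossable set family, hardness of approximation, iterative rounding

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes, possibly with parallel edges. We write $\delta(S)$ for the set of edges with exactly one end in $S\subseteq V$, and $x(F)=\sum_{e\in F}x_e$. We study the following problem for a fixed integer $k\geq 1$.

> **Set Family Edge $k$-Multicover**
>
> *Input:* A graph $G=(V,E)$ with non-negative edge costs $c$, and a set family $\mathcal F$ on $V$.
>
> *Output:* A min-cost vector $x\in\mathbb Z_{\ge0}^E$ with $x(\delta(S))\ge k$ for every $S\in\mathcal F$.

We call this problem **$k$-Multicover** for short. In **$k$-Cover** we also require $x\in\{0,1\}^E$, so edges cannot be repeated. The two problems coincide for $k=1$. The **cut LP** is obtained from $k$-Multicover by dropping integrality. As in [10, 13], $\mathcal F$ may be given implicitly, provided that the minimal members left uncovered by a given edge set can be found in polynomial time.

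Given two sets $A,B$, consider the four pairs

$$\{A\cap B,\,A\cup B\},\quad \{A\setminus B,\,B\setminus A\},\quad \{A\cap B,\,A\setminus B\},\quad \{A\cap B,\,B\setminus A\}. \tag{1}$$

A family $\mathcal F$ is:

- **Uncrossable** if for all $A,B\in\mathcal F$ it contains one of the first two pairs in (1).
- **Semi-uncrossable** if for all $A,B\in\mathcal F$ it contains one of the four pairs in (1).
- **Disjointness compliable** if whenever a member is split into two parts, one of the parts is a member.

Williamson, Goemans, Mihail, and Vazirani [13] gave a primal-dual 2-approximation for $1$-Cover with uncrossable $\mathcal F$. Jain [8] obtained the same ratio for skew-supermodular set functions whose LP can be solved efficiently. These include $k$ times the indicator of an uncrossable family. His algorithm rests on the fact that every nonzero extreme point of the LP has an entry of at least $1/2$.

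Nutov [10] introduced semi-uncrossable families. He proved that for such a family the algorithm of [13] returns a cover of cost at most twice the cut LP value, and he asked whether Jain's result also extends to a larger class of set functions.

The cut LP value is linear in $k$. Hence Nutov's theorem gives ratio $2$ for $k$-Multicover by the simplest possible method: compute one cover and buy it $k$ times. One might expect to do much better, especially for large $k$. For the family of all nontrivial cuts, Hershkowitz, Klein, and Zenklusen [7] achieve ratio $1+10/k$ with respect to the cut LP. We show that for even $k$ no improvement is possible for semi-uncrossable families, unless P = NP. The hard instances come from the following class.

**Definition.** Let $T=\{t_1,\dots,t_N\}\subseteq V$ be a set of terminals, and let $R_1,\dots,R_N\subseteq V\setminus T$ be target sets with $R_N\ne\emptyset$. For a set $S$ that meets $T$, let $\operatorname{top}(S)=\max\{j:t_j\in S\}$. The corresponding **priority family** is

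$$\mathcal F=\{S\subseteq V:\ S\cap T\neq\emptyset,\ \ S\cap R_{\operatorname{top}(S)}=\emptyset\}.$$

Covering this family means connecting every terminal either to a later terminal or to one of its own targets. We show in Lemma 4 that priority families are semi-uncrossable and disjointness compliable, and that they support the required queries. Our main result is the following.

**Theorem 1.** *For every fixed $k\ge2$ and $\epsilon>0$, it is NP-hard to approximate $k$-Multicover within $\frac{k}{\lceil k/2\rceil}-\epsilon$, even if $\mathcal F$ is a priority family and $G$ is a tree with unit costs. In particular, for even $k$ the best possible ratio for semi-uncrossable families is exactly $2$, unless P = NP. Furthermore, for every $k\ge1$ the supremum of the integrality gap of the cut LP over these instances is $2$.*

The earlier hardness results that we know of come from special cases and are close to $1$. They are $96/95$ for $k=1$, from Steiner Tree [1], and $1+\Omega(1/k)$ for the family of all nontrivial cuts when $k$ is part of the input [7].

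When edges cannot be repeated, the ratio jumps from $2$ to unbounded between $k=1$ and $k=2$. In **Group Steiner Tree** we are given a graph $H$ with edge costs, a root $r$, and groups $R_1,\dots,R_N\subseteq V(H)\setminus\{r\}$. The goal is a min-cost tree that contains $r$ and meets every group.

**Theorem 2.** *Fix $k\ge2$. Suppose that a polynomial time algorithm, given a feasible $k$-Cover instance with a priority family, finds an edge set of cost at most $\rho(n)\cdot\mathsf{opt}$ that covers every member at least $\lceil k/2\rceil+1$ times. Then Group Steiner Tree admits ratio $\lfloor k/2\rfloor\cdot\rho(|V(H)|+N)$. Consequently:*

1. *$\rho$ is not bounded by a constant, unless P = NP.*
2. *$\rho$ is not $O(\log^{2-\epsilon}n)$ for any fixed $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$.*

*For $k=2$ both lower bounds hold when $G$ is a tree.*

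For comparison, the family of all nontrivial cuts can be covered $k-10$ times at cost at most $\mathsf{opt}$ [7].

Theorem 2 applies to any set function version of semi-uncrossability that includes the indicators of semi-uncrossable families and is closed under doubling. For the most direct version we obtain a stronger bound. Call $f:2^V\to\mathbb Z_{\ge0}$ **semi-skew-supermodular** if, whenever $f(A),f(B)>0$, some pair $\{X,Y\}$ in (1) satisfies $f(X)+f(Y)\ge f(A)+f(B)$.

**Theorem 3.** *For semi-skew-supermodular $f$, finding a min-cost $x\in\{0,1\}^E$ with $x(\delta(S))\ge f(S)$ for all $S$ is at least as hard to approximate as Directed Steiner Forest. Hence it admits no ratio $2^{\log^{1-\epsilon}n}$ for any fixed $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. This holds even if $f$ is polynomially bounded and its cut constraints can be separated in polynomial time.*

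Jain's extreme point property fails already for $k=1$, although ratio $2$ is achievable there.

**Example.** *A priority family whose cut LP with $k=1$ has the extreme point $x\equiv1/3$.*

Let $V=\{t_1,t_2,t_3,t_4,a,b,s\}$ and

$$E=\{t_1t_2,\ t_1t_3,\ t_2t_3,\ t_2t_4,\ t_3t_4,\ t_1a,\ t_1b,\ t_4s\}.$$

The targets are $R_1=\{a\}$, $R_2=\emptyset$, $R_3=\{b\}$, and $R_4=\{a,b,s\}$. The five edges between terminals cover each $S\in\mathcal F$ at least three times, with the following exceptions.

- If $S\cap T$ is $\{t_1\}$, $\{t_1,t_2,t_3\}$, $\{t_4\}$, or $\{t_2,t_3,t_4\}$, they cover $S$ twice. A third covering edge is $t_1a$, $t_1b$, $t_4s$, or $t_4s$, respectively.
- If $S\cap T=T$, then $t_1a,t_1b,t_4s$ all cover $S$.

So $x\equiv1/3$ is feasible. The following eight members are tight.

| | $S$ | $\delta(S)$ | | $S$ | $\delta(S)$ |
|---|---|---|---|---|---|
| (a) | $\{t_1,b\}$ | $t_1t_2,\ t_1t_3,\ t_1a$ | (e) | $T$ | $t_1a,\ t_1b,\ t_4s$ |
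| (b) | $\{t_2,t_3,t_4\}$ | $t_1t_2,\ t_1t_3,\ t_4s$ | (f) | $\{t_2\}$ | $t_1t_2,\ t_2t_3,\ t_2t_4$ |
| (c) | $\{t_4\}$ | $t_2t_4,\ t_3t_4,\ t_4s$ | (g) | $\{t_1,t_2,a,b\}$ | $t_1t_3,\ t_2t_3,\ t_2t_4$ |
| (d) | $\{t_1,t_2,t_3,a\}$ | $t_2t_4,\ t_3t_4,\ t_1b$ | (h) | $\{t_3\}$ | $t_1t_3,\ t_2t_3,\ t_3t_4$ |

Equations (a)–(e) force $x_{t_1a}=x_{t_1b}=x_{t_4s}=1/3$. Then (f), (g), (a) force $x_{t_1t_2}=x_{t_1t_3}=1/3$, and (g), (h), (c) force $x_{t_2t_4}=x_{t_3t_4}=1/3$. Finally, (f) gives $x_{t_2t_3}=1/3$. Thus $x$ is an extreme point.

Table 1 compares the two classes of families.

| | Uncrossable | Semi-uncrossable |
|---|---|---|
| $1$-Cover | ratio $2$ [13] | ratio $2$ [10] |
| $k$-Multicover, $k$ even | ratio $2$ [13] | ratio $2$ [10], optimal by Theorem 1 |
| $k$-Cover, $k\ge2$ | ratio $2$ [8] | Group Steiner Tree hard |
| Set function version, no repetitions | ratio $2$ [8] | Directed Steiner Forest hard |
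| Largest entry of a nonzero extreme point | at least $1/2$ [8] | can be $1/3$ |

*Table 1. The algorithm of [8] needs a separation oracle for the LP. Optimality assumes P ≠ NP.*

Several earlier results are close to ours. Simmons, Bansal, and Cheriyan [12] showed that Jain's property fails for the problem of covering small cuts. Their families are symmetric and not uncrossable, so by [10] they are not semi-uncrossable. Group Steiner Tree is known to be a special case of covering a general disjointness compliable family; see Nutov and Vaknin [11]. Our families differ in that covering them once admits ratio $2$.

As for the techniques, using free edges to leave a hard residual problem is a standard device, see for example [9]. The recursive composition in Section 3 follows an idea of Halperin, Kortsarz, Krauthgamer, Srinivasan, and Wang [5] and of Halperin and Krauthgamer [6]. We need a constant-height version that controls partial solutions, and we give a short direct proof of it.

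Section 2 establishes the properties of priority families and proves Theorems 2 and 3. Section 3 proves Theorem 1.

## 2 Priority families and their applications

**Lemma 4.** *A priority family $\mathcal F$ is semi-uncrossable and disjointness compliable. For any edge set $I$, the minimal members not covered by $I$ are the connected components of $(V,I)$ that belong to $\mathcal F$.*

*Proof.* The definition gives

$$S\in\mathcal F\ \text{ and }\ t_{\operatorname{top}(S)}\in S'\subseteq S\quad\Longrightarrow\quad S'\in\mathcal F. \tag{2}$$

So $\mathcal F$ is disjointness compliable. The sets not covered by $I$ are the unions of components of $(V,I)$, so (2) also gives the last statement.

Let $A,B\in\mathcal F$ with $i=\operatorname{top}(A)\le j=\operatorname{top}(B)$. If $i=j$, then $A\cap B$ and $A\cup B$ have top index $j$ and avoid $R_j$, so both are in $\mathcal F$. If $i<j$, then $t_j\notin A$, and $B\setminus A\in\mathcal F$ by (2). Also, one of $A\cap B$ and $A\setminus B$ contains $t_i$, and is in $\mathcal F$ by (2). In each case $\mathcal F$ contains a pair from (1). ∎

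Let $(H,r,R_1,\dots,R_N)$ be a Group Steiner Tree instance. Its **extension** $(G,\mathcal F)$ is defined as follows.

- $G$ is obtained by attaching to $H$ a path $t_1,t_2,\dots,t_N,t_{N+1}$, where $t_1=r$ and the other nodes are new. We write $e_j=t_jt_{j+1}$ and $z=t_{N+1}$.
- $\mathcal F$ is the priority family with terminals $t_1,\dots,t_N$ and targets $R_1\cup\{z\},\dots,R_N\cup\{z\}$.

If $H$ is a tree then so is $G$. For $x\in\mathbb R^E_{\ge0}$ let

$$\lambda_j(x)=\min\{x(\delta_H(W)):\ r\in W\subseteq V(H)\setminus R_j\}.$$

This is the maximum flow from $r$ to $R_j$ in $H$ under capacities $x$.

**Lemma 5.** *If $x(\delta(S))\ge k$ for all $S\in\mathcal F$, then*

$$x_{e_j}+\lambda_j(x)\ge k\qquad\text{for } j=1,\dots,N. \tag{3}$$

*The converse holds provided that $x_{e_j}\ge k/2$ for all $j$.*

*Proof.* If $r\in W\subseteq V(H)\setminus R_j$, then $S=W\cup\{t_1,\dots,t_j\}$ is in $\mathcal F$, and $\delta(S)=\delta_H(W)\cup\{e_j\}$. This gives (3).

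For the converse, let $S\in\mathcal F$ and $j=\operatorname{top}(S)$. Since $t_{j+1}\notin S$, we have $e_j\in\delta(S)$. If $r\in S$, then taking $W=S\cap V(H)$ shows that $x(\delta(S))\ge x_{e_j}+\lambda_j(x)\ge k$. If $r\notin S$, then $\delta(S)$ also contains some $e_i$ with $i<j$, so $x(\delta(S))\ge k/2+k/2$. ∎

Thus $k/2$ copies of the path satisfy all the sets that avoid $r$, and leave a Group Steiner Tree problem on the remaining sets.

### Proof of Theorem 2

Take the extension of a Group Steiner Tree instance with optimum $\mathsf{opt}_H$. Replace each path edge by $\lceil k/2\rceil$ parallel edges of cost zero. Replace each edge of $H$ by $\lfloor k/2\rfloor$ parallel edges of its original cost.

By Lemma 5, all copies of the path and of an optimal group Steiner tree form a $k$-cover. Its cost is $\lfloor k/2\rfloor\,\mathsf{opt}_H$.

Conversely, suppose that an edge set covers every member at least $\lceil k/2\rceil+1$ times. Only $\lceil k/2\rceil$ copies of $e_j$ are available, so Lemma 5 gives $\lambda_j\ge1$ for every $j$. The edges chosen in $H$ therefore connect $r$ to every group. This proves the reduction.

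Group Steiner Tree on trees admits no constant ratio unless P = NP; this is well known, and also follows from Lemmas 6 and 7 below. Halperin and Krauthgamer [6] proved that on trees, for every fixed $\epsilon>0$, it admits no ratio $\log^{2-\epsilon}$ of the input size unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. Since $k$ is fixed, both lower bounds follow. For $k=2$ we created no parallel edges, so $G$ is a tree. ∎

### Proof of Theorem 3

In **Directed Steiner Forest** we are given a digraph $D$ with arc costs and node pairs $(a_j,b_j)$ for $j=1,\dots,N$. We seek a min-cost arc set containing a path from $a_j$ to $b_j$ for every $j$. The lower bound stated in the theorem was proved for this problem by Dodis and Khanna [2]. It therefore suffices to give a cost preserving reduction of polynomial size.

**The instance.** For every arc $e=(u,v)$, create two nodes $e',e''$ and an undirected edge $e'e''$ of cost $c_e$. Let $V_0$ consist of these nodes and the nodes of $D$. Let $\Gamma$ be the set of all arcs $(u,e')$ and $(e'',v)$; these arcs only serve to define $f$. For $W\subseteq V_0$ put

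$$g_j(W)=1-[a_j\notin W]-[b_j\in W]-|\{\text{arcs of }\Gamma\text{ leaving }W\}|,$$

where $[\cdot]$ is the indicator of a condition. Each $g_j$ is supermodular, and its values lie in $[1-L,1]$ for $L=|\Gamma|+2$.

A set $J$ of the edges $e'e''$ covers every $W$ with $g_j(W)=1$ if and only if $b_j$ is reachable from $a_j$ in the mixed graph $J\cup\Gamma$. The node $e''$ can be entered only from $e'$. So this happens exactly when the arcs corresponding to $J$ contain a path from $a_j$ to $b_j$ in $D$.

Add new nodes $T=\{t_1,\dots,t_N\}$ and $z$. Let $n$ be the total number of nodes and let $M=L(n+2)$. Add $M$ parallel zero-cost copies of every edge of the path $t_1,\dots,t_N,z$.

Call $S\cap T$ the **trace** of $S$. A set with nonempty trace that avoids $z$ is a **prefix set** if its trace is $\{t_1,\dots,t_j\}$ for some $j$, and a **broken set** otherwise. Define

$$f(S)=\begin{cases}M+g_j(S\cap V_0)&\text{if $S$ is a prefix set with trace }\{t_1,\dots,t_j\},\\ 2M-L|S|&\text{if $S$ is broken},\\ 0&\text{otherwise.}\end{cases}$$

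The free edges cover each broken set at least $2M$ times, and each prefix set exactly $M$ times. Hence $J$ together with the free edges covers $f$ if and only if $J$ corresponds to a feasible Directed Steiner Forest solution.

The constraints can be separated by minimum cut computations. For prefix sets we need one computation for each $j$. For broken sets we minimize $x(\delta(S))+L|S|$ subject to $t_j\in S$ and $t_{j-1},z\notin S$, for each $j\ge2$.

**The function is semi-skew-supermodular.** Let $f(A),f(B)>0$. We may assume that $A\cap B$, $A\setminus B$, and $B\setminus A$ are nonempty, since otherwise $\{A,B\}$ is itself a pair in (1). Every pair $\{X,Y\}$ in (1) has $|X|+|Y|\le|A|+|B|$. So the required inequality holds whenever $A,B,X,Y$ are all broken.

*Case 1: Both $A$ and $B$ are prefix sets.* If the traces are equal, use $A\cap B$, $A\cup B$, and the supermodularity of $g_j$. Otherwise, say that $A$ has the smaller trace. Then $A\cap B$ is a prefix set and $B\setminus A$ is broken, so

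$$f(A\cap B)+f(B\setminus A)\ge 3M+1-L(n+1)\ge2M+2\ge f(A)+f(B).$$

*Case 2: The traces intersect and neither contains the other.* Then $A\cap B$, $A\setminus B$, and $B\setminus A$ all have nonempty traces, and at most one of them contains $t_1$. So two of them, say $X$ and $Y$, are broken, and they form a pair in (1). If $A$ and $B$ are both broken we are done. Otherwise,

$$f(X)+f(Y)\ge4M-Ln\ge3M+1\ge f(A)+f(B).$$

*Case 3: The traces are nested or disjoint, and one of the sets, say $B$, is broken.* If both sets are broken and the traces are nested, name them so that $B\cap T\subseteq A\cap T$. Choose

$$(X,Y)=\begin{cases}(A\setminus B,\ B\setminus A)&\text{if the traces are disjoint},\\ (A\cup B,\ A\cap B)&\text{if }B\cap T\subseteq A\cap T,\\ (A\cap B,\ B\setminus A)&\text{if }A\cap T\subsetneq B\cap T.\end{cases}$$

In the last line $A$ is a prefix set, so $t_1\notin Y$. Thus in every line $X$ has the trace of $A$, and $Y$ is a broken proper subset of $B$. If $A$ is broken we are done. If $A$ is a prefix set, then $f(X)\ge f(A)-L$ and $f(Y)\ge f(B)+L$. ∎

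## 3 Proof of Theorem 1

We again use the extension, but now the path is the expensive part. If $H$ has a cheap group Steiner tree, then $\lceil k/2\rceil$ copies of the path suffice. On the other hand, if a solution does not reach $R_j$, it must buy $k$ copies of $e_j$. So we need instances in which it is hard to tell whether a very cheap tree meets all the groups, or no tree saves noticeably more on the path than it costs.

A **coverage instance** consists of sets $U_1,\dots,U_m\subseteq U$ and an integer $1\le q\le m$. For $I\subseteq[m]$ let $\mu(I)=|\bigcup_{i\in I}U_i|/|U|$. Feige [3, Section 5] proved that for every fixed $\eta>0$ it is NP-hard to distinguish between the following cases.

- **Yes:** $\mu(I)=1$ for some $I$ with $|I|\le q$.
- **No:** $\mu(I)\le1-1/e+\eta$ for every $I$ with $|I|\le q$.

Call an instance **fractionally coverable** if $U$ has a fractional cover by the sets $U_i$ of total weight at most $q$. Every Yes instance has this property, and it can be tested by linear programming. Hence the problem remains NP-hard on fractionally coverable instances.

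Fix a constant $\theta\le1/4$ such that $1/\theta$ is a positive integer, and put $\eta=\theta^2/3$. We first need a bound on the coverage of any number of sets. Bounds of this kind were used by Feige, Lovász, and Tetali [4].

**Lemma 6.** *In a fractionally coverable No instance, every $I\subseteq[m]$ satisfies*

$$\mu(I)\le(1-\theta)\frac{|I|}{q}+2\theta^2. \tag{4}$$

*Proof.* Let $s=|I|/q$. Suppose first that $s>1$. A random $q$-element subset of $I$ has expected coverage at least $\mu(I)/s$. Hence $\mu(I)\le(1-1/e+\eta)s\le(1-\theta)s$.

Now let $s\le1$. By averaging over the fractional cover, for every $Z\subseteq U$ some $U_i$ contains at least $|Z|/q$ elements of $Z$. So adding $q-|I|$ sets to $I$ greedily leaves uncovered a fraction of at most

$$(1-\mu(I))(1-1/q)^{q-|I|}\le(1-\mu(I))\,e^{s-1}.$$

In a No instance the uncovered fraction is at least $1/e-\eta$. Therefore

$$\mu(I)\le1-e^{-s}+e\eta\le1-e^{-s}+\theta^2.$$

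The function $1-e^{-s}-(1-\theta)s$ is maximized when $e^{-s}=1-\theta$. Its value there is $\theta+(1-\theta)\ln(1-\theta)\le\theta^2$, and (4) follows. ∎

We now build a Group Steiner Tree instance from a coverage instance. Let $h$ be the least integer with $(1-\theta)^h\le\theta$.

- The nodes of the tree $H$ are the sequences over $[m]$ of length at most $h$. The root $r$ is the empty sequence. The children of a node $v$ of depth less than $h$ are the sequences $vi$ for $i\in[m]$.
- The edge from a node of depth $d$ to its parent costs $w_d/q^d$, where $w_d=2\theta^2(1-\theta)^d$ for $1\le d<h$, and $w_h=(1-\theta)^h$.
- Each $u=(u_1,\dots,u_h)\in U^h$ defines a group. It consists of the leaves $(i_1,\dots,i_h)$ with $u_d\in U_{i_d}$ for all $d$.

There are $N=|U|^h$ groups, which we order arbitrarily. Since $h$ is a constant, the instance has polynomial size. Also,

$$\sum_{d=1}^h w_d\le 2\theta+\theta=3\theta. \tag{5}$$

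By a **subtree** we mean a subtree of $H$ that contains $r$. Let $p(Q)$ be the fraction of the groups met by a subtree $Q$.

**Lemma 7.** *For a Yes instance, some subtree $Q$ has $p(Q)=1$ and $c(Q)\le3\theta$. For an instance that satisfies (4), every subtree $Q$ has*

$$p(Q)\le c(Q)+2\theta^2.$$

*Proof.* In a Yes instance, take $I$ with $|I|\le q$ and $\mu(I)=1$. The sequences over $I$ form a subtree that meets every group. It has at most $q^d$ nodes of depth $d$, so by (5) it costs at most $3\theta$.

Now assume (4), and let $Q_d$ be the set of nodes of depth $d$ in a subtree $Q$. For $v\in Q_d$ define $Y_v\subseteq U^{h-d}$ as follows. A tuple $(u_{d+1},\dots,u_h)$ is in $Y_v$ if $Q_h$ contains a node $v\,i_{d+1}\cdots i_h$ with $u_l\in U_{i_l}$ for all $l>d$. Let $p_v=|Y_v|/|U|^{h-d}$. Then $p_r=p(Q)$, and $p_v=1$ for $v\in Q_h$.

Let $v\in Q_d$ with $d<h$. For $u'\in U^{h-d-1}$ put

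$$I(u')=\{i:\ vi\in Q_{d+1},\ u'\in Y_{vi}\}.$$

A tuple $(u_{d+1},u')$ belongs to $Y_v$ exactly when $u_{d+1}\in\bigcup_{i\in I(u')}U_i$. So $p_v$ is the average of $\mu(I(u'))$ over $u'$. The average of $|I(u')|$ is the sum of $p_{vi}$ over the children $vi$ of $v$ in $Q$. Averaging (4) thus gives

$$p_v\le2\theta^2+\frac{1-\theta}{q}\sum_{i:\,vi\in Q_{d+1}}p_{vi}.$$

Let $\beta=(1-\theta)/q$ and $P_d=\beta^d\sum_{v\in Q_d}p_v$. Summing over $v\in Q_d$ we get

$$P_d\le2\theta^2\beta^d|Q_d|+P_{d+1}\qquad\text{for }0\le d<h.$$

Since $P_0=p(Q)$ and $P_h=\beta^h|Q_h|$, it follows that

$$p(Q)\le2\theta^2+\sum_{d=1}^{h-1}2\theta^2\beta^d|Q_d|+\beta^h|Q_h|=2\theta^2+c(Q).\qquad∎$$

Let $(G,\mathcal F)$ be the extension of this instance, and give every path edge the cost $1/(kN)$. Then $G$ is a tree, and $k$ copies of the path form a $k$-multicover of cost $1$.

**Lemma 8.** *For a Yes instance, some $k$-multicover costs at most $\lceil k/2\rceil/k+3\theta k/2$. For an instance that satisfies (4), every $k$-multicover costs at least $1-2\theta^2$.*

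*Proof.* In the Yes case, take $\lceil k/2\rceil$ copies of the path and $\lfloor k/2\rfloor$ copies of the subtree from Lemma 7. Then $\lambda_j\ge\lfloor k/2\rfloor$ for every $j$. By Lemma 5 this is a $k$-multicover, and its cost is within the claimed bound.

Now assume (4), and let $x$ be a $k$-multicover. Let $Q$ be the component of $r$ in the subgraph of $H$ formed by the edges with $x_e\ge1$. Since $x$ is integral, it vanishes on $\delta_H(V(Q))$. So if $Q$ misses $R_j$, then $\lambda_j(x)=0$, and (3) gives $x_{e_j}\ge k$. There are $(1-p(Q))N$ such indices $j$. Hence the cost of $x$ is at least

$$c(Q)+1-p(Q)\ge1-2\theta^2,$$

where the inequality is by Lemma 7. ∎

As $\theta\to0$, the ratio between the two bounds in Lemma 8 tends to $k/\lceil k/2\rceil$. Together with Feige's theorem and Lemma 6, this proves the hardness statement for trees with edge costs.

**The integrality gap.** Let $m=q^2$, let $U$ consist of all $q$-element subsets of $[m]$, and let $U_i=\{u\in U:i\in u\}$. Giving each set weight $1/q$ shows that this instance is fractionally coverable. Any $q$ sets leave uncovered the fraction

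$$\prod_{i=0}^{q-1}\Big(1-\frac{q}{q^2-i}\Big)\ge\Big(1-\frac1{q-1}\Big)^q.$$

This is at least $1/e-\eta$ for large $q$, so we have a No instance. By Lemmas 6 and 8, which also hold for $k=1$, every $k$-multicover costs at least $1-2\theta^2$.

Now put $x_e=k/2$ on the path, and $x_e=(k/2)q^{-d}$ on each edge of $H$ whose lower end has depth $d$. Every group is the leaf set of a complete $q$-ary subtree of height $h$. Sending $(k/2)q^{-h}$ units of flow to each of these leaves shows that $\lambda_j(x)\ge k/2$. By Lemma 5, $x$ is feasible for the cut LP.

There are $q^{2d}$ nodes of depth $d$, so the cost of $x$ is

$$\frac12+\frac k2\sum_{d=1}^h w_d\le\frac12+\frac{3\theta k}{2}.$$

Thus the gap comes arbitrarily close to $2$ as $\theta\to0$. By [10] it never exceeds $2$.

**Unit costs.** All our costs lie in $(0,1]$, and they become integers when multiplied by $\theta^{-h-2}q^hkN$. This factor is polynomial in the size of the coverage instance. After scaling, replace each edge of cost $\ell$ by a path of $\ell$ unit cost edges. Use the priority family with the same terminals and targets on the enlarged node set.

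By the max-flow min-cut theorem, $x$ satisfies the constraints of a priority family if and only if each terminal can separately send $k$ units of flow, under capacities $x$, to the union of its targets and the later terminals. For such flows, a subdivided edge acts as one edge whose capacity is the minimum along its path. So subdivision changes neither the integral optimum nor the LP optimum, and the graph remains a tree.

This completes the proof of Theorem 1. ∎

## 4 Concluding remarks

Semi-uncrossable families keep the primal-dual guarantee of uncrossable families, but they lose the extreme point property behind iterative rounding. Unless P = NP, covering them twice has approximation threshold exactly $2$ when edges may be repeated, and admits no constant ratio otherwise.

Our results do not determine the threshold for $k=1$. For odd $k\ge3$ they leave it between $2k/(k+1)$ and $2$. The hardness results concern the class as a whole, and we do not claim them for the specific combinations of two problems listed in [10]. Each of those is a union of two uncrossable families, so running Jain's algorithm twice gives ratio $4$ for $k$-Cover.

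Finally, it would be interesting to know whether, for $k=1$ and semi-uncrossable $\mathcal F$, the largest entry of a nonzero extreme point of the cut LP is bounded below by a positive constant. Our example shows that such a constant is at most $1/3$.

## References

[1] M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: Inapproximability results. *Theoretical Computer Science*, 406(3):207–214, 2008.

[2] Y. Dodis and S. Khanna. Design networks with bounded pairwise distance. In *STOC*, pages 750–759, 1999.

[3] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[4] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

[5] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. Comput.*, 36(5):1494–1511, 2007.

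[6] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, pages 585–594, 2003.

[7] D E. Hershkowitz, N. Klein, and R. Zenklusen. Ghost value augmentation for k-edge-connectivity. In *STOC*, 2024. arXiv:2311.09941.

[8] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

[9] G. Kortsarz, R. Krauthgamer, and J. R. Lee. Hardness of approximation for vertex-connectivity network design problems. *SIAM J. Comput.*, 33(3):704–720, 2004.

[10] Z. Nutov. Extending the primal-dual 2-approximation algorithm beyond uncrossable set families. arXiv:2307.08270, 2023.

[11] Z. Nutov and A. Vaknin. Approximation and parameterized algorithms for covering disjointness-compliable set families. arXiv:2512.20180, 2025.

[12] M. Simmons, I. Bansal, and J. Cheriyan. A bad example for Jain's iterative rounding theorem for the cover small cuts problem. arXiv preprint, 2025.

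[13] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani. A primal-dual approximation algorithm for generalized Steiner network problems. *Combinatorica*, 15(3):435–454, 1995.
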